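# Tight Iteration Bounds for Blended Pairwise Conditional Gradients in Optimal Experiment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The Blended Pairwise Conditional Gradient algorithm (BPCG) is used to solve the node relaxations in branch-and-bound for the Optimal Experiment Design Problem. We determine how its worst-case number of iterations depends on a condition number $\kappa$, for every criterion $\operatorname{Tr}(X^{-p})$ with $p>0$. With exact line search, fixed accuracy and bounded initial loss of efficiency, the answer is $\Theta(\kappa^{p/(p+1)})$. For the A-criterion this is $\Theta(\sqrt\kappa)$.

The lower bound holds on instances of fixed size with upper bounds on the replications. Started at a vertex, BPCG stays below any prescribed efficiency for $\Omega(\kappa^{p/(p+1)})$ iterations. This happens under every tie-breaking rule, with or without lazification, and with small constant relative errors in the line search. On the same instances, vanilla and away-step Frank-Wolfe with exact line search are nearly optimal after six iterations. A second example, which needs a warm start and least-index tie-breaking, shows that the upper bound is also tight in $p$ and in the accuracy.

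## 1 Introduction

The *Optimal Experiment Design Problem (OEDP)* asks how to distribute $N$ runs over $m$ candidate experiments so that $n$ regression parameters are estimated as precisely as possible. Hendrych, Besançon and Pokutta (2023) solve it with the branch-and-bound framework Boscia, using BPCG (Tsuji et al., 2021) at the nodes. They consider *Fusion Problems*, where a positive definite prior information matrix $C$ is given, and *Optimal Problems*, where there is none.

For Fusion Problems under the criterion $\operatorname{Tr}(X^{-p})$, they obtain linear convergence from smoothness and sharpness. Their smoothness constant is
$$L=p(p+1)\max_i\|\mathbf v_i\|^2\,\frac{\|A\|_2^2}{\lambda_{\min}(C)^{p+2}},$$
where the experiments $\mathbf v_i$ are the rows of $A$. This constant grows quickly when the parameters are measured on different scales. On the Fusion Problems constructed below it has order $\kappa^2$. For the D-criterion such rescaling has no effect, so one may suspect that the dependence comes only from the analysis.

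The goal of this paper is to find out how much of it can be removed. The exponent of $\kappa$ can be lowered to $p/(p+1)$ and no further. Section 2 states the problem and the algorithms. Section 3 proves the upper bound and gives a first matching example. The main construction is in Section 4.

### 1.1 Related work

For the D-criterion, Frank-Wolfe methods have complexity bounds that do not depend on the scaling of the parameters (Todd and Yıldırım, 2007; Zhao and Freund, 2020), and the away-step variant converges linearly (Zhao, 2023). For the A-criterion, Ahipaşaoğlu (2015) analyses Frank-Wolfe methods in terms of a bound on the leverages $\mathbf v_i^\top X^{-1}\mathbf v_i$ along the iterates. The general guarantee for BPCG is an error of $4LD^2/t$ after $t$ iterations, where $D$ is the diameter of the feasible region (Tsuji et al., 2021, Theorem 3.1). Our upper bound reuses their counting of steps with a different curvature estimate.

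The classical lower bounds for linear minimization oracles need growing dimension (Jaggi, 2013). So do the exponential lower bounds for Wolfe's minimum-norm-point method (De Loera et al., 2017; Disser and Mosis, 2026). Our instances have fixed size, and the algorithm is slow because its active set changes periodically. This is closer in spirit to the cycling examples for coordinate descent of Powell (1973). Long experiment vectors were used by Madan et al. (2019) to defeat local search for the integer A-criterion. We also use the classical link between designs for a single parameter and weighted least squares, which goes back to Elfving (1952).

### 1.2 Contribution

**An improved guarantee.** With exact line search, BPCG reduces the logarithmic loss of efficiency from $h_0$ to $\varepsilon$ in $O((p+1)\kappa^{p/(p+1)}(h_0+1/\varepsilon))$ iterations, plus the size of the initial active set (Theorem 1). With a warm start and least-index tie-breaking, three experiments attain this bound up to an absolute constant (Proposition 1).

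**A robust lower bound.** Our main result is that the power of $\kappa$ is attained from a vertex, whatever the tie-breaking rule (Theorem 2). It covers Fusion and Optimal Problems, lazification, and sufficiently accurate inexact line search.

**A separation from simpler methods.** On the instances of Theorem 2, vanilla and away-step Frank-Wolfe with exact line search need six iterations. Pairwise steps can therefore cost an unbounded factor at fixed accuracy and fixed problem size.

All results concern the solution of one continuous relaxation without an iteration limit.

### 1.3 Notation

We write $\succcurlyeq$ for the Loewner order, $\lambda_{\min}$ for the smallest eigenvalue and $\mathbf e_i$ for the standard unit vectors. Vectors are set in bold. In Section 4, a few vertices of the feasible region are named by capital letters.

## 2 The relaxed design problem and its solvers

The feasible region, information matrix and objective are
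$$\mathcal P=\Big\{\mathbf x: \mathbf l\le \mathbf x\le \mathbf u,\ \sum_i x_i=N\Big\},\qquad X(\mathbf x)=C+\sum_{i=1}^m x_i\mathbf v_i\mathbf v_i^\top,\qquad g(\mathbf x)=\operatorname{Tr}\big(X(\mathbf x)^{-p}\big),$$
where $\mathbf l\ge 0$. We have $C\succ0$ for Fusion Problems and $C=0$ for Optimal Problems. We set $g=\infty$ at singular matrices. The A-criterion is $p=1$.

Let $g^*=\min_{\mathcal P}g$. The *efficiency* of a design and its *logarithmic loss* are
$$\operatorname{eff}(\mathbf x)=\big(g^*/g(\mathbf x)\big)^{1/p},\qquad h(\mathbf x)=-\log\operatorname{eff}(\mathbf x).$$
The function $\operatorname{Tr}(X^{-p})^{-1/p}$ is concave and increasing in $X$ (Pukelsheim, 2006, Chapter 6). Hence $\operatorname{Tr}(X^{-p})$, $g$ and $h$ are convex. We write $h_t=h(\mathbf x_t)$ for the loss of the $t$-th iterate.

**Definition 1 (Condition number).** For a start point $\mathbf x_0$ with $g(\mathbf x_0)<\infty$, let
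$$\tau=\max_{\mathbf y\in\mathcal P}\operatorname{Tr}X(\mathbf y),\qquad \kappa=\tau\, g(\mathbf x_0)^{1/p},\qquad \Gamma=\kappa^{p/(p+1)}.$$

The number $\kappa\ge1$ bounds the usual condition number of $X(\mathbf x)$ for every $\mathbf x\in\mathcal P$ that is at least as good as $\mathbf x_0$. Since $g^*\ge\tau^{-p}$, we have $h_0\le\log\kappa$.

**Steps.** The algorithms are applied to $f=g$ or $f=\log g$. They store the iterate $\mathbf x$ as a convex combination, with positive weights, of an *active set* $\mathcal S$ of vertices. Let $\ell=\langle-\nabla f(\mathbf x),\cdot\rangle$.

- The *Frank-Wolfe vertex* $\mathbf w$ maximizes $\ell$ over $\mathcal P$. The *Frank-Wolfe gap* is $\ell(\mathbf w)-\ell(\mathbf x)$. A *Frank-Wolfe step* moves from $\mathbf x$ towards $\mathbf w$.
- The *local vertex* and the *away vertex* maximize and minimize $\ell$ over $\mathcal S$. The difference of their values is the *local gap*. A *pairwise step* moves weight from the away vertex to the local vertex. It is a *drop step* if it moves all of that weight.

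**Algorithms.** BPCG with sparsity factor $K\ge1$ takes a pairwise step if $K$ times the local gap is at least the Frank-Wolfe gap. Otherwise it takes a Frank-Wolfe step. The basic version has $K=1$.

*Lazified BPCG* with parameter $J\ge1$ keeps a threshold $\Phi$, initially half the Frank-Wolfe gap. It takes a pairwise step if the local gap is at least $\Phi$. Otherwise it takes a Frank-Wolfe step if the Frank-Wolfe gap is at least $\Phi/J$, and halves $\Phi$ if not. Both versions are from Tsuji et al. (2021, Section 3).

*Vanilla Frank-Wolfe* takes only Frank-Wolfe steps. *Away-step Frank-Wolfe* moves away from the away vertex $\mathbf a$ instead whenever $\ell(\mathbf x)-\ell(\mathbf a)$ exceeds the Frank-Wolfe gap.

**Definition 2 (Accurate line search).** A line search is *$\sigma$-accurate* if it returns the largest feasible step whenever that step is optimal, and otherwise returns an optimal step up to relative error $\sigma$.

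## 3 An improved convergence guarantee

### 3.1 The upper bound

We replace Lipschitz smoothness by the following estimate, which is proved in Appendix A.

**Lemma 1.** Let $X\succ0$, $0\preccurlyeq V\preccurlyeq\omega X$ and $Q=8(p+1)$. For $|\lambda|\le1/(Q\omega)$,
$$\operatorname{Tr}\big((X+\lambda V)^{-p}\big)\le\operatorname{Tr}(X^{-p})-p\Big(\lambda-\frac{Q\omega}{2}\lambda^2\Big)\operatorname{Tr}(X^{-p-1}V).$$

**Theorem 1.** Let $p>0$ and $0<\varepsilon\le1$. BPCG with sparsity factor $K$, exact line search and initial active set $\mathcal S_0$ satisfies $h_t\le\varepsilon$ for all
$$t\ \ge\ |\mathcal S_0|+512\,(p+1)K^2\,\Gamma\,(h_0+1/\varepsilon).$$

*Proof.* Fix an iterate $\mathbf x$ and put $X=X(\mathbf x)$. The affine function
$$\rho(\mathbf y)=\operatorname{Tr}\big(X^{-p-1}X(\mathbf y)\big)/g(\mathbf x)$$
is nonnegative on $\mathcal P$ and satisfies $\rho(\mathbf y)-1=\langle-\nabla h(\mathbf x),\mathbf y-\mathbf x\rangle$. By convexity, $h(\mathbf x)\le\max_{\mathcal P}\rho-1$.

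The search direction is $\mathbf y^+-\mathbf y^-$ with $\mathbf y^\pm\in\mathcal P$, where $\mathbf y^-$ is $\mathbf x$ or the away vertex. In both cases $\rho(\mathbf y^-)\le1$. With $\Delta=\rho(\mathbf y^+)-\rho(\mathbf y^-)$, the selection rule gives
$$\Delta\ge h(\mathbf x)/K,\qquad \rho(\mathbf y^\pm)\le1+\Delta.$$

Let $V^\pm=X(\mathbf y^\pm)$. Hölder's inequality in an eigenbasis of $X$, together with $g(\mathbf x)\le g(\mathbf x_0)$, yields
$$\operatorname{Tr}(X^{-1}V^\pm)\le\operatorname{Tr}(X^{-p-1}V^\pm)^{\frac1{p+1}}\operatorname{Tr}(V^\pm)^{\frac p{p+1}}\le(1+\Delta)\Gamma=:\omega.$$
In particular $V^\pm\preccurlyeq\omega X$.

The matrix $X_\theta=X+\theta(V^+-V^-)$ is the midpoint of $X+2\theta V^+$ and $X-2\theta V^-$. For $0\le2\theta\le1/(Q\omega)$, convexity and Lemma 1 give
$$\frac{\operatorname{Tr}(X_\theta^{-p})}{g(\mathbf x)}\le1-p\theta\Delta+2pQ\Gamma(1+\Delta)^2\theta^2.$$
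The value $\theta_0=\Delta/(4Q\Gamma(1+\Delta)^2)$ lies in this range and is at most $1$.

Every step other than a drop step is at least as good as $\theta_0$. For a Frank-Wolfe step, $\theta_0$ is feasible. For a pairwise step that is not a drop step, the minimizer is interior, so it minimizes the convex function $\theta\mapsto\operatorname{Tr}(X_\theta^{-p})$ on its whole domain. Each such step therefore decreases $h$ by at least
$$\frac{\Delta^2}{8Q\Gamma(1+\Delta)^2}\ \ge\ \frac{\min\{h(\mathbf x),1\}^2}{M},\qquad M=32K^2Q\Gamma.$$

Suppose $h_t>\varepsilon$. At most $Mh_0$ earlier non-drop steps started with $h>1$. Each of the others increased $1/h$ by at least $1/M$, so there are at most $M/\varepsilon$ of them. Only Frank-Wolfe steps enlarge the active set. Hence the drop steps outnumber them by less than $|\mathcal S_0|$, and $t<|\mathcal S_0|+2M(h_0+1/\varepsilon)$. ∎

**Remark.** Lazified BPCG applied to $h$, or equivalently to $\log g$, maintains $h_t\le2\Phi$. Every step that moves the iterate thus has $\Delta\ge h_t/(2J)$. The initial gap is at most $\kappa$. So Theorem 1 holds for this version with $K=2J$ and $\lceil\log_2(\kappa/\varepsilon)\rceil$ additional halving steps.

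### 3.2 A matching example with ties

**Proposition 1.** Let $p>0$ and $0<\varepsilon\le1/30$. There are Optimal Problems on the probability simplex with $n=2$, $m=3$, $h_0\le3$ and arbitrarily large $\kappa$ on which the following holds. BPCG with exact line search, started at the uniform design and breaking ties by least index, has
$$h_t>\varepsilon\qquad\text{for all }t\le\frac{(p+1)\Gamma}{720\,\varepsilon}.$$

*Proof.* Let $\mu=30\varepsilon$ and $0<c\le\min\{p,2^{-p-2}\}$. Define $R$ by $R^{2p}c^{p+1}=1$, and take
$$\mathbf v_1=R\mathbf e_1,\qquad \mathbf v_2=\mathbf e_2,\qquad \mathbf v_3=\sqrt{1+\mu}\,\mathbf e_2.$$
Put $w=x_2+(1+\mu)x_3\le2$ and $q=x_1/(cw)$. Then
$$g=c^{p+1}x_1^{-p}+w^{-p}=(1+cq^{-p})w^{-p},\qquad -\nabla g=p\,w^{-p-1}\big(q^{-p-1},\,1,\,1+\mu\big).$$
Initially $w\in[2/3,1]$ and $q>1$. Since $\tau=R^2$ and $g^*\ge2^{-p}$, we get $1/c\le\Gamma\le2/c$ and $h_0\le\log3+c/p\le3$.

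While all three vertices are active, every step is pairwise. The first step moves weight from vertex 1 to vertex 3 until $q=q_*:=(1+\mu)^{-1/(p+1)}$. Then vertices 1 and 3 tie for the maximum, so weight moves from 2 to 1 until $q=1$. Now vertices 1 and 2 tie for the minimum, so weight moves from 1 to 3 until $q=q_*$ again. The last two steps alternate.

A step from 2 to 1 decreases $w$, so it moves at most $cw(1-q_*)\le2c\mu/(p+1)$. Hence $x_2\ge1/6$ for all $t\le(p+1)/(12c\mu)$, which includes the stated range.

At these iterates $q\ge q_*$, so the first term of $g$ is at most $2cw^{-p}\le(2w)^{-p}$. Moving all weight from vertex 2 to vertex 3 would multiply $w$ by a factor between $1+\mu/12$ and $2$. Throughout this move, $w^{-p}$ is at least half of $g$. Therefore $h_t\ge\frac12\log(1+\mu/12)\ge\mu/26>\varepsilon$. ∎

In this example, weight travels from vertex 2 to vertex 3 only through vertex 1, which carries very little at a time. A different choice at one tie would end the effect. The next section removes this weakness.

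## 4 A lower bound that does not depend on ties

**Theorem 2.** Let $p>0$ and $0<\eta<1/2$. There are constants $\sigma,\gamma>0$, depending only on $p$ and $\eta$, and two families of instances:

- Fusion Problems with $(n,m,N)=(9,10,2)$,
- Optimal Problems with $(n,m,N)=(9,25,16)$.

Every instance has $\mathbf l=0$, integer upper bounds and a start vertex $\mathbf x_0$. In each family, $h_0$ is bounded, $\kappa$ is unbounded, and the following statements hold.

**(a)** Run BPCG with $K\in[1,2]$, or lazified BPCG with any $J\ge1$, on $g$ or $\log g$. For every tie-breaking rule and every $\sigma$-accurate line search,
$$\operatorname{eff}(\mathbf x_t)\le\eta\qquad\text{for all }t\le\gamma\,\kappa^{p/(p+1)}.$$

**(b)** Vanilla and away-step Frank-Wolfe with exact line search satisfy $\operatorname{eff}(\mathbf x_6)\ge1-\eta$.

The construction replaces vertex 1 of Proposition 1 by a *ring* of three vertices, each consisting of two experiments. Adding one ring vertex turns its predecessor into the away vertex. A pairwise step then empties the predecessor into a *sink*. This makes the third ring vertex the Frank-Wolfe vertex, and the pattern repeats. A nearly optimal direction is available throughout, but it never has the steepest slope.

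We first define the instances, then compute their gradients, and finally follow the algorithms.

### 4.1 The instances

We fix a large integer $H$, depending on $\eta$, and then a small $\delta>0$, depending on $p$ and $H$. The family is indexed by $c\in(0,\delta^{p+4}]$, and $R$ is defined by
$$R^{2p}c^{p+1}=1/\delta.$$
Thus $(R^2c)^{-p}=\delta c$ and $R^2c\ge1/\delta$.

We write $u\approx u'$ for $u=u'+O(\delta)$. The constants in $O(\delta)$, $O(\sqrt\delta)$ and $O(R^2)$ may depend on $p$ and $H$. Those in $O(1)$ and $O(1/H)$ are absolute. None depends on $\delta$, on $c$ or on the iteration.

Ring indices $j$ are taken modulo 3. Set
$$a=\sqrt{2H^2-0.9},\qquad b=\tfrac54H,\qquad\Lambda_0=4H,\qquad\Lambda_1=\Lambda_2=3H.$$
For $\mathbf z=(z_E,z_S,\xi_0,\xi_1,\xi_2,\zeta_0,\zeta_1,\zeta_2)\in\mathbb R^8$, define
$$\alpha_j=2-\xi_j-\zeta_{j+1},\qquad \beta_j=\Lambda_j\big(\tfrac34z_E-\xi_{j+1}-\zeta_j\big).$$
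With the same order of coordinates, let
$$\Sigma=\operatorname{diag}\big(\delta b^2,\ \delta^2,\ \tfrac43c\,I_3,\ 4c\,I_3\big).$$

We specify each experiment by an affine function $r(\mathbf z)$, called its *residual*. Its vector is $\mathbf v=N^{-1/2}(r(0),R\nabla r)\in\mathbb R^9$, so that
$$\langle\mathbf v,(1,\mathbf z/R)\rangle=r(\mathbf z)/\sqrt N.$$
Both families contain the following nine experiments.

| Group | Residuals | Upper bound of each experiment |
|---|---|---|
| switch $E$ | $r_E=1+b(1-z_E)$ | $N$ |
| sink $S$ | $r_S=a\,(1+(H-1)z_E)-z_S$ | $N$ |
| goal $G$ | $r_G=0.9H$ | $N$ |
| ring $V_j$, $j=0,1,2$ | $\beta_j+\alpha_j$ and $\beta_j-\alpha_j$ | $N/2$ |

The families differ in the *base* group $B$.

- **Fusion Problem.** Here $N=2$ and $C=\operatorname{diag}(\delta,R^2\Sigma)$. The base is one experiment with residual $1$ and upper bound $2$.
- **Optimal Problem.** Here $N=16$ and $C=0$. The base consists of the sixteen experiments with residuals $1\pm\sqrt{8\Sigma_{kk}}\,z_k$, $k=1,\dots,8$, each with upper bound $1$.

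In every group the upper bounds sum to $N$. Filling one group to its bounds therefore gives a vertex of $\mathcal P$, which we denote by the same letter. The start vertex is $\mathbf x_0=B$.

### 4.2 Gradients and optimal value

We call $\mathbf x$ *admissible* if it is a convex combination of $B,E,S,V_0,V_1,V_2$ in which $E$, $S$ and $V_j$ have weights
$$\delta q_E,\qquad\delta^2q_S,\qquad cq_j,$$
with all *loads* $q_E,q_S,q_j$ in $[0,2H^2]$. The weight of $B$ is then $\approx1$.

At such a point, the *score* of experiment $i$ is $s_i=N\mathbf v_i^\top X(\mathbf x)^{-p-1}\mathbf v_i$. The score of a design $\mathbf y$ is
$$s(\mathbf y)=\frac1N\sum_iy_is_i=\frac1p\langle-\nabla g(\mathbf x),\mathbf y\rangle.$$

**Lemma 2.** For admissible $\mathbf x$, the linear system
$$\begin{aligned}bz_E&=q_Er_E,&\qquad \tfrac43\xi_j&=q_j\alpha_j+q_{j-1}\Lambda_{j-1}\beta_{j-1},\\ z_S&=q_Sr_S,&\qquad 4\zeta_j&=q_{j-1}\alpha_{j-1}+q_j\Lambda_j\beta_j\end{aligned}\tag{1}$$
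has a unique solution $\bar{\mathbf z}$, which is Lipschitz in the loads. Moreover,
$$s_i\approx r_i(\bar{\mathbf z})^2\ \text{ for all } i,\qquad s(B)\approx s(\mathbf x)\approx g(\mathbf x)\approx1.$$
In particular, $s(V_j)\approx\alpha_j^2+\beta_j^2$, evaluated at $\bar{\mathbf z}$.

*Proof.* The system is block triangular, with blocks $z_E$, $z_S$ and the six ring coordinates. Each diagonal block is positive definite. The loads range over a compact set, so the inverse of the system is bounded in terms of $H$. This proves the first claim.

Let $\pi=1$ for the Fusion Problem, and let $\pi$ be the weight of $B$ for the Optimal Problem. The lower $8\times8$ block of $X(\mathbf x)$ dominates $\pi R^2\Sigma\succcurlyeq R^2cI$. By interlacing, eight eigenvalues of $X(\mathbf x)$ are at least $R^2c$. The remaining eigenvalue $\lambda$ is at most the first diagonal entry, which is $\approx1$. Its eigenvector therefore has a nonzero first coordinate, and we write it as $(1,\mathbf z/R)$.

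The last eight rows of the eigenvalue equation read
$$\big(\pi\Sigma-\lambda R^{-2}I\big)\mathbf z+\sum_{i\notin B}\frac{x_i}N\,r_i(\mathbf z)\nabla r_i=0.$$
Divide the row of $z_E$ by $\delta b$, the row of $z_S$ by $\delta^2$, and the ring rows by $c$. We have $\pi\approx1$, $\lambda/(R^2c)=O(\delta)$ and $c\le\delta^2$. The resulting coefficients are thus within $O(\delta)$ of those of (1), and so $\mathbf z\approx\bar{\mathbf z}$. The first row now gives
$$\lambda=C_{11}+\sum_i\frac{x_i}{N}\,r_i(0)\,r_i(\mathbf z)\approx1.$$

This eigenvalue contributes
$$\frac{\lambda^{-p-1}\,r_i(\mathbf z)^2}{1+\|\mathbf z\|^2/R^2}\approx r_i(\bar{\mathbf z})^2$$
to $s_i$. The other eight contribute at most $O(R^2)(R^2c)^{-p-1}=O(\delta)$ to $s_i$, and at most $8\delta c$ to $g$. Finally, the mean squared residual of the base is $1$ or $1+\bar{\mathbf z}^\top\Sigma\bar{\mathbf z}$, and the other vertices have total weight $O(\delta)$. ∎

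**Lemma 3.** Every $\mathbf y\in\mathcal P$ satisfies $g(\mathbf y)^{-1/p}\le0.81H^2+O(\delta)$. For admissible $\mathbf x$, the point $\mathbf x'=\sqrt\delta\,\mathbf x+(1-\sqrt\delta)G$ satisfies $g(\mathbf x')^{-1/p}\ge0.81H^2-O(\sqrt\delta)$. Consequently,
$$H^{-2}\le\operatorname{eff}(\mathbf x)\le2H^{-2},\qquad\operatorname{eff}(\mathbf x')\ge1-O(\sqrt\delta).$$

*Proof.* Take $z_E=1$, $z_S=aH$, $\xi_j=3/4$ and $\zeta_j=0$. All residuals are then at most $0.9H$ in absolute value, and the quadratic form of $C$ at $(1,\mathbf z/R)$ is $O(\delta)$. The Rayleigh quotient at this vector gives
$$g(\mathbf y)^{-1/p}\le\lambda_{\min}(X(\mathbf y))\le0.81H^2+O(\delta).$$
For the second claim, we have
$$X(\mathbf x')\succcurlyeq\operatorname{diag}\big(0.81H^2(1-\sqrt\delta),\ \sqrt\delta R^2c\,I_8\big),$$
and $(\sqrt\delta R^2c)^{-p}=\delta^{1-p/2}c\le\delta$. The efficiencies follow from $g(\mathbf x)\approx1$. ∎

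### 4.3 The ring

We say that $V_j$ is *loaded* if $|q_j-1|\le1/H$.

**Lemma 4.** Consider the six ring equations of (1) with $z_E=1$, $q_{j+2}=0$ and $q_j,q_{j+1}\in[0,2]$. For large $H$, all $|\alpha_i|$ are at most $3$, and the following statements hold.

1. If $q_j=q_{j+1}=0$, then $\beta_0=3H$ and $\beta_1=\beta_2=9H/4$.
2. If $V_j$ is loaded and $q_{j+1}=0$, then
$$\alpha_j^2+\beta_j^2=1+O(1/H),\qquad\beta_{j+1}\ge\tfrac32H-O(1),\qquad\beta_{j+2}=O(1).$$
3. The quantity $\alpha_{j+1}^2+\beta_{j+1}^2-1$ is at least $\frac1{10H}$ when $q_{j+1}=1-\frac1{2H}$, and at most $-\frac1{10H}$ when $q_{j+1}=1+\frac1{2H}$.
4. If $V_j$ and $V_{j+1}$ are loaded, then
$$\alpha_j^2+\beta_j^2=\big(\tfrac{29}{31}\big)^2+O(1/H),\qquad\alpha_{j+1}^2+\beta_{j+1}^2=1+O(1/H),\qquad|\beta_{j+2}|\le\tfrac{25}{31}H+O(1).$$
5. If $V_{j+1}$ is loaded, then $\alpha_j^2+\beta_j^2=O(1)$ for every $q_j\in[0,2]$.

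*Proof.* Put
$$f_i=q_i\alpha_i,\qquad d_i=\frac{3-3f_{i+1}-f_{i-1}}4,\qquad\nu_i=\frac{q_i\Lambda_i^2}{1+q_i\Lambda_i^2}\in[0,1).$$
Substituting (1) into the definition of $\beta_i$ gives $\beta_i=\Lambda_i(d_i-q_i\Lambda_i\beta_i)$. Hence $q_i\Lambda_i\beta_i=\nu_id_i$, and
$$\beta_i=\frac{\Lambda_id_i}{1+q_i\Lambda_i^2},\qquad\alpha_i=2-f_i-\tfrac34\nu_{i-1}d_{i-1}-\tfrac14\nu_{i+1}d_{i+1}.\tag{2}$$
Since $f_{j+2}=\nu_{j+2}=0$, we have
$$d_j=\tfrac34(1-f_{j+1}),\qquad d_{j+1}=\tfrac14(3-f_j),\qquad d_{j+2}=\tfrac14(3-3f_j-f_{j+1}).\tag{3}$$
The equations for $\alpha_j$ and $\alpha_{j+1}$ now separate, with solutions
$$\alpha_j=\frac{32-3\nu_{j+1}}{16+(16-\nu_{j+1})q_j},\qquad\alpha_{j+1}=1+\frac{(16-9\nu_j)(1-q_{j+1})}{16+(16-9\nu_j)q_{j+1}}.\tag{4}$$

Thus $\alpha_j,\alpha_{j+1},f_j,f_{j+1}\in[0,2]$. It follows that $|d_j|,|d_{j+1}|\le3/4$ and $|\alpha_{j+2}|\le3$. Whenever $q_i\ge1/2$, we also have $\beta_i=O(1/H)$ and $\nu_i=1-O(1/H)$.

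*Statement 1.* All $d_i$ equal $3/4$.

*Statement 2.* Here $\nu_{j+1}=f_{j+1}=0$, so $\alpha_j$ and $f_j$ are $1+O(1/H)$. By (3), $d_{j+1}=\frac12+O(1/H)$ and $d_{j+2}=O(1/H)$.

*Statement 3.* The coefficient of $1-q_{j+1}$ in (4) lies between $1/5$ and $1$. At the two given loads, $\alpha_{j+1}^2-1$ therefore has the required sign and absolute value at least $\frac{3}{20H}$. The term $\beta_{j+1}^2$ is $O(1/H)^2$.

*Statement 4.* By (4), $\alpha_j$ and $f_j$ are $\frac{29}{31}+O(1/H)$, while $\alpha_{j+1}$ and $f_{j+1}$ are $1+O(1/H)$. So $d_{j+2}=-\frac{25}{124}+O(1/H)$, and we use $\Lambda_{j+2}\le4H$.

*Statement 5.* By (4), $f_{j+1}=1+O(1/H)$ for every value of $\nu_j$. Hence $d_j=O(1/H)$ and $\beta_j=O(1)$. ∎

### 4.4 The trajectories

*Proof of Theorem 2.* Choose $H$ large enough for Lemma 4 and the comparisons below, with $2/H^2\le\eta$. Then choose $\delta$ small and set $\sigma=\delta$.

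We measure all gaps in scores. At admissible points, replacing $g$ by $\log g$ multiplies the gradient by $1/g\approx1$, which affects none of the comparisons. During a Frank-Wolfe step towards a vertex $V$, the derivative of the objective has the sign of $s(\mathbf x)-s(V)$, evaluated at the moving point $\mathbf x$. By convexity and Lemma 2, we can locate the exact step by finding where $s(V)$ crosses $s(\mathbf x)\approx1$.

The first two equations of (1) give
$$r_E=\frac{1+b}{1+q_E},\qquad r_S=\frac{a\,(1+(H-1)z_E)}{1+q_S}.\tag{5}$$

**The first two iterations.** At $\mathbf x_0=B$ we have $\bar{\mathbf z}=0$. The residuals of $S$, $E$ and $G$ are $a>1+b>0.9H$, and all others are $O(1)$. The Frank-Wolfe gap is $\approx a^2-1$, so the lazified algorithm starts with
$$\Phi\approx H^2-0.95.$$

The first step goes towards $S$. By (5), it ends with $q_S\approx a-1$ and $s(S)\approx1$. The local gap is now $\approx0$, and the Frank-Wolfe vertex is $E$, with a gap larger than $H^2$. The second step goes towards $E$ and ends with $q_E\approx b$. At this point
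$$q_E\approx b,\quad q_S\approx a-1,\qquad\text{hence}\qquad z_E\approx1,\quad s(E)\approx1,\quad s(S)\approx H^2.\tag{6}$$

**The invariant.** We claim that for $2\le t\le\delta^3/c$:

- the iterate satisfies (6), and $\Phi$ has not changed;
- the active set consists of $B$, $E$, $S$ and at most two ring vertices;
- each active ring vertex is loaded;
- every step after the second has moved a weight of at most $2c$.

The last item preserves (6), both at the iterates and along the steps. Indeed, these steps move a total weight of at most $2\delta^3$, which changes $q_E$ and $q_S$ by $O(\delta)$ altogether. Lemmas 2 and 4 thus give all scores up to $O(\delta)$. We check the induction step in two cases.

**Case 1: at most one ring vertex is active.** Let it be $V_j$. If there is none, put $j=2$. By statements 1 and 2 of Lemma 4, the two experiments of $V_{j+1}$ have strictly larger scores than all other experiments. Their upper bounds sum to $N$, so $V_{j+1}$ is the unique Frank-Wolfe vertex. Its gap exceeds $2.2H^2$.

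The sink has score $\approx H^2$, and all other active vertices have score $1+O(1/H)$. The local gap is therefore $H^2-1+O(1/H)$. This is less than $\Phi$ and less than half the Frank-Wolfe gap. Every algorithm in (a) takes a Frank-Wolfe step towards $V_{j+1}$.

By statement 3, the step ends with $|q_{j+1}-1|\le\frac1{2H}+O(\delta)$. It multiplies the other loads by a factor between $1-2c$ and $1$. A ring vertex is rescaled in this way only once before it is dropped in Case 2, so all active ring vertices are loaded.

**Case 2: $V_j$ and $V_{j+1}$ are active.** Since $25/31<0.9<1$, statement 4 shows that $S$ is both the Frank-Wolfe vertex and the local vertex. So the local gap is at least the Frank-Wolfe gap. Since $(29/31)^2<0.88$, the unique away vertex is $V_j$, and the local gap exceeds $H^2-0.9>\Phi$. Every algorithm in (a) takes a pairwise step from $V_j$ to $S$.

Along the whole segment, $s(V_j)=O(1)$ by statement 5, whereas $s(S)\approx H^2$. The objective thus decreases up to the end of the segment, and $V_j$ is dropped. This moves a weight of at most $2c$ and returns the algorithm to Case 1, with $V_{j+1}$ active. The invariant is proved.

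**Proof of (a).** All iterates with $t\le\delta^3/c$ are admissible. By Lemma 3, their efficiency is at most $\eta$, and $h_0\le2\log H$. Since $g(\mathbf x_0)\approx1$ and $R^2\le\tau=O(R^2)$, the condition number $\kappa$ has order $R^2$. It tends to infinity as $c\to0$. Finally,
$$\frac{\delta^3}{c}=\delta^{3+\frac1{p+1}}\,R^{\frac{2p}{p+1}}\ \ge\ \gamma\,\kappa^{p/(p+1)}$$
for some $\gamma>0$ that does not depend on $c$.

**Proof of (b).** Vanilla Frank-Wolfe takes the same first four steps, towards $S$, $E$, $V_0$ and $V_1$. As in Case 2, its fifth vertex is $S$. By (5), this step ends with $q_S\approx aH-1<2H^2$ and $s(S)\approx1$. The iterate is still admissible, and the other scores have changed by $O(\delta)$.

By statement 4, the sixth vertex is $G$. Exact line search does at least as well as the point $\mathbf x'$ of Lemma 3. Hence $\operatorname{eff}(\mathbf x_6)\ge1-O(\sqrt\delta)\ge1-\eta$.

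Scores are nonnegative, so the away direction has gap at most $s(\mathbf x)\approx1$ in each of these iterations. The Frank-Wolfe gap exceeds $H^2/2$ each time. Away-step Frank-Wolfe therefore takes the same six steps. ∎

**Remark.** The data can be made rational. Take $\delta$ and $c$ to be powers of two, and multiply all vectors by $\sqrt N$ and $C$ by $N$. This rescaling does not change the iterates. Then round $a$, $R$ and $\sqrt{8\Sigma_{kk}}$ with relative error at most $\delta$, which the estimates above absorb. For fixed $p$ and $\eta$, the instances have $O(\log\kappa)$ bits. The number of BPCG iterations is thus exponential in the encoding length.

**Remark.** Theorem 2 is consistent with linear convergence on Fusion Problems, but it limits the rate. Any bound $h_t\le h_0e^{-\varrho t}$ that holds on these instances must have $\varrho=O(\kappa^{-p/(p+1)})$, with a constant depending on $p$ and $\eta$.

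Table 1 summarizes the results.

| Method and setting | Iterations |
|---|---|
| BPCG, $K=1$, exact line search, every instance | $\lvert\mathcal S_0\rvert+O\big((p+1)\Gamma(h_0+1/\varepsilon)\big)$ |
| BPCG, exact line search, warm start, least-index ties (Proposition 1) | $\Omega\big((p+1)\Gamma/\varepsilon\big)$ |
| BPCG with $K\le2$ or lazified, vertex start, any ties (Theorem 2) | $\Omega_{p,\eta}(\Gamma)$ to exceed efficiency $\eta$ |
| Vanilla and away-step Frank-Wolfe, exact line search, instances of Theorem 2 | $6$ to reach efficiency $1-\eta$ |

*Table 1: Iteration counts for the criterion $\operatorname{Tr}(X^{-p})$, with $\Gamma=\kappa^{p/(p+1)}$.*

## 5 Conclusion

For the trace-inverse criteria, the dependence of BPCG on the condition number can be improved to $\kappa^{p/(p+1)}$. No analysis can lower this exponent, even for Fusion Problems of fixed size. The hard instances use the upper bounds of the truncated simplex to form vertices from two experiments, and Frank-Wolfe solves them in six iterations without pairwise steps.

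These are worst-case results, and they do not contradict the good performance reported on random data. We leave open whether the factor $1/\varepsilon$ in Proposition 1 can also be attained under every tie-breaking rule.

## Appendix A: Proof of the curvature estimate

*Proof of Lemma 1.* Let $Y=X+\lambda V$ and $\psi(\lambda)=\operatorname{Tr}(Y^{-p-1}V)\ge0$. The derivative of $\operatorname{Tr}(Y^{-p})$ with respect to $\lambda$ is $-p\psi(\lambda)$.

Work in an eigenbasis of $Y$, with eigenvalues $y_i$. The Daleckii–Krein formula (Bhatia, 1997, Section V.3) gives
$$\psi'(\lambda)=\sum_{i,j}\frac{y_i^{-p-1}-y_j^{-p-1}}{y_i-y_j}\,V_{ij}^2,$$
where the quotient is read as a derivative if $y_i=y_j$. Apply the mean value theorem to $u\mapsto u^{p+1}$ between $1/y_i$ and $1/y_j$. It shows that the quotient has absolute value at most $(p+1)(y_i^{-p}+y_j^{-p})/(y_iy_j)$. Therefore
$$|\psi'(\lambda)|\le2(p+1)\operatorname{Tr}\big(Y^{-p-1}VY^{-1}V\big).$$

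For $|\lambda|\le1/(Q\omega)$ we have $Y\succcurlyeq X/2$. Hence $V\preccurlyeq2\omega Y$, which implies $VY^{-1}V\preccurlyeq2\omega V$. It follows that $|\psi'|\le\frac12Q\omega\psi$. Since $\frac12Q\omega|\lambda|\le\frac12$, we obtain
$$|\psi(\lambda)-\psi(0)|\le\big(e^{Q\omega|\lambda|/2}-1\big)\psi(0)\le Q\omega|\lambda|\,\psi(0).$$
Integrating $-p\psi$ from $0$ to $\lambda$ proves the lemma. ∎
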